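# Sharp Iteration Bounds for a Two-Dimensional Trust Region Algorithm with Linear Constraints and a Fixed Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Williamson [1990] computes trial steps for equality constrained optimization by restricting the Celis–Dennis–Tapia subproblem to a plane. The required linear feasibility is set by a dogleg step whose length is 0.8 times the trust region radius. We determine how many iterations this algorithm can spend far from the feasible set when the constraints are linear, with a full-rank Jacobian of condition number $\kappa$. We assume exact arithmetic, a constant radius, and a starting point within $D$ radii of the feasible set, for a sufficiently large constant $D$. The dimension is unrestricted.

The worst case is $\Theta(\kappa^{1/9})$. No larger subspace, and no other feasibility level attained inside the 0.8 trust region, lowers this order. Removing the restriction to a plane while keeping the dogleg level raises it to $\Theta(\kappa^{5/9})$. Composite steps need only $O(1)$ such iterations. The lower bounds hold with smooth, strongly convex objective functions, and the count can be exponential in the number of constraints. For sufficiently small radii, the factor $\kappa^{1/9}$ already occurs with a well-conditioned quadratic objective.

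# Chapter 1. Introduction

We consider the problem

**Problem LEP:**
$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,$$

where $f$ is twice continuously differentiable and $h:\mathbb R^n\to\mathbb R^m$ is affine. The Jacobian $A=\nabla h^T$ has full row rank, and $\kappa$ is the ratio of its largest to its smallest singular value. All norms are Euclidean.

When the linearized constraints miss the trust region, an algorithm must decide how much progress toward feasibility to demand. A composite step method fixes the component of the step that is normal to the constraints. The subproblem of Celis, Dennis and Tapia [1985], called CDT, only bounds the new residual and leaves the rest to the quadratic model.

Williamson [1990] keeps this flexibility, but restricts the CDT subproblem to two dimensions because the full subproblem was too difficult to solve. It is now known to be solvable to any prescribed accuracy in polynomial time (Bienstock [2016]). One may therefore hope to improve the algorithm by enlarging the subspace or by choosing the residual bound more carefully.

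We settle both questions for the worst-case order of the infeasible phase on Problem LEP, at a constant radius. Flexible steps can reduce $\|h\|$ at every iteration while moving away from the feasible set, and we find exactly how long this can continue. Neither change lowers the order attained by Williamson's subproblem, and one extra direction in the subspace can raise the exponent from $1/9$ to $5/9$.

# Chapter 2. The Subproblems and the Results

## 2.1 Background

Fix $\zeta\in(0,1)$; Williamson uses $\zeta=0.8$. At the current point let
$$q(s)=\nabla_xl^Ts+\tfrac12s^TBs,\qquad B=\nabla^2f,$$
be the quadratic model of the Lagrangian $l$. As in Williamson's final algorithm, the model uses least squares multipliers. Thus $\nabla_xl$ is the projection of $\nabla f$ onto the null space of $A$. The subproblems that we study have the form

**Subproblem CDT$(\theta,S)$:**
$$\text{minimize } q(s)\quad\text{subject to } \|As+h\|\le\theta,\quad \|s\|\le\Delta,\quad s\in S,$$

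where $S$ is a subspace and $\theta$ is called the *level*.

Let $s_{LF}=-A^+h$ be the shortest step to the feasible set. The dogleg path runs from $0$ to the minimizer of $\|As+h\|$ along $-A^Th$, and from there to $s_{LF}$. When $\|s_{LF}\|>\zeta\Delta$, let $s_{DL}$ be its point of norm $\zeta\Delta$. This is the standard dogleg described in Williamson's Section 4.1, and we read formula (4.8) there in this sense. Put
$$\theta_{DL}=\|As_{DL}+h\|,\qquad \theta_{PY}=\min\{\|As+h\|:\|s\|\le\zeta\Delta\}.$$
The second level is that of Powell and Yuan [1991]. It is the smallest level that a step of length $\zeta\Delta$ can define.

Let $s_{QP}$ minimize $q$ subject to $As+h=0$. Williamson's subproblem, called 2DCTR, takes
$$\theta=\theta_{DL},\qquad S=\operatorname{span}\{s_{QP},s_{DL}\}.$$
If $s_{QP}$ does not exist, a direction in the null space of $A$ replaces it. A *composite step*, as in the Byrd–Omojokun method (Omojokun [1989]), instead adds a null space vector to $s_{DL}$ or to the step that defines $\theta_{PY}$.

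Complexity analyses of composite step methods, such as Curtis, Robinson and Samadi [2018] and O'Neill and Tang [2026], concentrate on the dependence on the stopping tolerance. The closest earlier work concerns path lengths. Gupta, Balakrishnan and Ramdas [2021] show that gradient flow for $\|h\|^2$ travels $\Theta(\sqrt{\log\kappa})$ times the initial distance in the worst case. For paths that only keep a fixed acute angle with the negative gradient, the Łojasiewicz argument of Absil, Mahony and Andrews [2005] gives a factor $O(\kappa)$. Vernimmen and Glineur [2025] study the related model of relative gradient errors, but bound gradient norms. We know of no earlier sharp power of $\kappa$ for CDT steps.

## 2.2 Statement of the Algorithm

All choices of $\theta$ and $S$ are placed in Williamson's framework.

1. If $\|s_{LF}\|\le\zeta\Delta$, or if $s_{QP}$ exists and lies in the trust region, compute a trial step satisfying $As+h=0$.
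2. Otherwise solve CDT$(\theta,S)$. We call the resulting step *far*.
3. Compare the actual and predicted reductions, $ared$ and $pred$, in the augmented Lagrangian. Accept or reject the step, and update $\Delta$.

Once a step from item 1 is accepted, all later iterates of Problem LEP are feasible. We count the accepted far steps.

We need only the following facts about item 3, from Williamson's Sections 7.3 and 7.4. If $\rho_0>0$ is the initial penalty constant, then for affine $h$,
$$
\begin{aligned}
pred&\ge\tfrac12\rho_0\big(\|h\|^2-\|As+h\|^2\big),\\
ared-pred&=f(x)+\nabla f^Ts+\tfrac12s^TBs-f(x+s).
\end{aligned}\tag{2.1}
$$
If $ared/pred\ge3/4$, the step is accepted and the radius may grow, up to a cap $\Delta_{MAX}$. If $1/4<ared/pred<3/4$, the step is accepted and the radius is kept.

Subproblems are solved exactly, and the tolerances in Williamson's numerical safeguards are zero. The initial radius $\Delta_0$ and the cap are inputs; we do not use the heuristic that sets them from the first Cauchy step.

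## 2.3 Overview of the Results

Throughout,
$$\beta=\frac{1-\zeta}{1+\zeta}.$$
Positive constants $c,C$, and those implied by $O$, $\Theta$ and $\asymp$, depend only on $\zeta$. Suppose that the radius is constant and that the initial distance to the feasible set is at most $D$ radii, with $D=D(\zeta)$ sufficiently large. The worst-case number of far steps, over all dimensions and objective functions, is as follows.

| Level | Steps | General $\zeta$ | $\zeta=0.8$ |
|---|---|---|---|
| $\theta_{DL}$ | Williamson's plane | $\Theta(\kappa^{\beta})$ | $\Theta(\kappa^{1/9})$ |
| $\theta_{PY}$ | $S=\mathbb R^n$ | $\Theta(\kappa^{\beta})$ | $\Theta(\kappa^{1/9})$ |
| $\theta_{DL}$ | $S=\mathbb R^n$ | $\Theta(\kappa^{1/(1+\zeta)})$ | $\Theta(\kappa^{5/9})$ |
| either | composite | $O(1)$ | $O(1)$ |

Chapter 3 proves the upper bounds. Chapter 4 turns a suitable sequence of points into a run of the algorithm, and Chapter 5 constructs the examples.

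# Chapter 3. Upper Bounds

## 3.1 Preliminaries

At an infeasible point put
$$e=-s_{LF},\qquad R=\|e\|,\qquad r=\|Ae\|=\|h\|,\qquad G=A^TA.$$
Thus $R$ is the distance to the feasible set. Only the projection of a step onto the range of $A^T$ affects $e$. In this chapter $s$ denotes that projection, so that $e_+=e+s$ and $\|s\|\le\Delta$. Define
$$u=\frac{Ge}{\|Ge\|},\qquad a=e^Tu=\frac{r^2}{\|Ge\|},\qquad p=\frac{\|Ge\|}{u^TGu}.$$
The inequality $(u^TGe)^2\le(u^TGu)r^2$ gives $0<p\le a\le R$. Also,
$$\|A(e-tu)\|^2=r^2\left(1-\frac{2t-t^2/p}{a}\right).\tag{3.1}$$

Suppose that $R>\zeta\Delta$. If $p\ge\zeta\Delta$, then $s_{DL}=-\zeta\Delta u$. Otherwise
$$s_{DL}=-pu-\alpha(e-pu),\qquad \theta_{DL}=(1-\alpha)\,r\sqrt{1-p/a},\tag{3.2}$$
for some $\alpha\in(0,1)$.

We distinguish three types of step.

- **Type PY:** $\|A(e+s)\|\le\theta_{PY}$.
- **Type DL:** $\|A(e+s)\|\le\theta_{DL}$.
- **Type 2D:** type DL, with $s\in\operatorname{span}\{e,u\}$.

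Every feasible point of 2DCTR gives a step of type 2D, because $s_{QP}$ projects to $-e$ and null space directions project to zero.

For unit vectors $v,w$, the orthogonality of $2vv^T-I$ gives
$$2(s^Tv)(v^Tw)\le\|s\|+s^Tw.\tag{3.3}$$
This is a form of the inequality of Buzano [1974].

## 3.2 The Outward Component of a Step

The next lemma bounds motion away from the feasible set by the required decrease in $\log r$. Set
$$\gamma=\frac{1-\zeta}{2\zeta}\ \text{ for types PY and 2D},\qquad \gamma=\frac1\zeta\ \text{ for type DL}.$$

**Lemma 3.1** Let $R>\zeta\Delta$, and let $s$ be a step of one of the three types, with corresponding level $\theta$. Put $y=s^Te/R$ and $\ell=\log(r/\theta)$. Then
$$\ell\ge\frac{\zeta\Delta}{2R}\qquad\text{and}\qquad y\le\gamma R\ell .$$

**Proof**

*1. Type PY.* Let $\hat s$ define $\theta_{PY}$, and put $z=e+\hat s$. The optimality conditions give $\hat s=-\zeta\Delta w$, where $w=Gz/\|Gz\|$. Since $\|A(e+s)\|\le\|Az\|$, convexity gives $s^Tw\le-\zeta\Delta$. Put
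$$a'=e^Tw=\theta^2/\|Gz\|+\zeta\Delta .$$
By (3.3) with $v=e/R$, we have $2ya'/R\le(1-\zeta)\Delta$. On the other hand,
$$r\theta\ge e^TGz=\frac{a'\theta^2}{a'-\zeta\Delta},$$
so $\ell\ge\zeta\Delta/a'$. Both claims follow, since $a'\le R$.

*2. Type DL.* If $p\ge\zeta\Delta$, then (3.1) gives $\ell\ge\zeta\Delta/(2a)$. Otherwise $\|e-pu\|\le R$ gives $\zeta\Delta\le p+\alpha R$, and (3.2) yields
$$\ell\ge\frac p{2a}+\frac{\zeta\Delta-p}{R}.$$
In both cases
$$\ell\ge\frac{\zeta\Delta}{\max\{2a,R\}}\ge\frac{\zeta\Delta}{2R}.$$
The residual decreases, so $s^Tu<0$, and (3.3) gives $2ya/R\le\Delta$. Since also $y\le\Delta$,
$$y\le\frac{\Delta R}{\max\{2a,R\}}\le\frac{R\ell}{\zeta}.$$

*3. Type 2D.* The first claim was proved in case 2. For the second, assume $y>0$. Since $s^Tu<0$, the vectors $e$ and $u$ are then independent. Write $s=be-tu$, and put $\nu=-s^Tu=t-ba>0$. From
$$yR=b(R^2-a^2)-\nu a$$
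we obtain $b>0$ and $bR\ge y$.

Now $e+s$ is $1+b$ times a point on the line $\{e-t'u\}$. Hence $\theta\ge\|A(e+s)\|>\|A(e-pu)\|$. By (3.1) and (3.2), this forces $p>\zeta\Delta$. Define
$$\delta=\frac{\zeta\Delta}a\in(0,1),\qquad \omega=\frac{1-\zeta\Delta/p}{1-\delta}\in(0,1].$$
Equation (3.1) becomes $\theta^2=r^2(1-\delta)(1-\omega\delta)$, so
$$\ell\ge\tfrac12\delta(1+\omega).\tag{3.4}$$

Put $z=e-\zeta\Delta u$. Convexity gives $(Gz)^T(s+\zeta\Delta u)\le0$. Since
$$e^TGz=\|Ge\|\,a(1-\delta),\qquad u^TGz=\|Ge\|\,\omega(1-\delta),$$
this says that $t\ge\zeta\Delta+ba/\omega$. Therefore
$$\nu\ge\zeta\Delta+(1/\omega-1)\,ya/R .$$
Inequality (3.3) gives $2ya/R\le\Delta-\nu$. Together these imply
$$y\le 2\gamma R\delta\,\frac{\omega}{1+\omega}\le\gamma R\delta\,\frac{1+\omega}2,$$
and (3.4) completes the proof. □

## 3.3 Counting the Iterations

Lemma 3.1 yields a monotone quantity that combines the distance and the residual.

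**Theorem 3.1** *Upper Bounds for Arbitrary Objective Functions.*

Consider $N$ consecutive accepted far steps on Problem LEP, with radii $\Delta_k\le\Delta$ and initial distance $R_0$.

(i) If all the steps have type PY or 2D, then
$$\max_kR_k+\sum_{k<N}\Delta_k\le C(R_0+\Delta)\,\kappa^{\beta}.$$

(ii) If all the steps have type DL, the same bound holds with exponent $1/(1+\zeta)$.

(iii) If all the steps are composite and $\Delta_k=\Delta$, then
$$N\le\min\left\{\Big(\frac{R_0}{\zeta\Delta}\Big)^2,\ C\,\frac{R_0}{\Delta}(1+\log\kappa)\right\}.$$

**Proof** Scale $h$ so that the smallest singular value of $A$ is one. Then $R\le r\le\kappa R$. By Lemma 3.1,
$$R_{k+1}\le R_k+y_k+\frac{\Delta_k^2}{2R_k}\le R_k+\gamma\ell_k(R_k+E),\qquad E=\frac{\Delta}{\gamma\zeta}.$$
Since $1+\gamma\ell_k\le(r_k/\theta_k)^\gamma$ and $r_{k+1}\le\theta_k$, the sequence $(R_k+E)r_k^\gamma$ is nonincreasing. With $L=(R_0+E)\kappa^{\gamma/(1+\gamma)}$, it follows that
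$$R_k\le r_k,\qquad R_kr_k^\gamma\le L^{1+\gamma}.$$
In particular, $R_k\le L$.

For each integer $j$, group the steps with $2^jL<r_k\le2^{j+1}L$. The number $\zeta\Delta_k/(2R_k)$ is at most $\log(r_k/r_{k+1})$, and it is also at most $1/2$. Its sum over one group is therefore at most $\log2+1/2$. Within that group, $R_k\le L\min\{2^{j+1},2^{-\gamma j}\}$. Summing over $j$ gives $\sum\Delta_k\le CL$. The two values of $\gamma/(1+\gamma)$ are $\beta$ and $1/(1+\zeta)$, which proves (i) and (ii).

For a composite step, $-s^T(e+s)\ge0$. Indeed, this quantity is $\zeta\Delta\,w^Tz$ for the step that defines $\theta_{PY}$. In the two dogleg cases it is
$$\zeta\Delta(a-\zeta\Delta)\qquad\text{or}\qquad(1-\alpha)\big(p(a-p)+\alpha\|e-pu\|^2\big).$$
Hence $R_{k+1}^2\le R_k^2-\zeta^2\Delta^2$, which gives the first bound in (iii). For the second, repeat the grouping with $L=R_0$, using $R_k\le\min\{R_0,r_k\}$ and $r_k\le\kappa R_0$. □

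# Chapter 4. Construction of an Objective Function

We prescribe the iterates first and interpolate the objective function afterwards, as Cartis, Gould and Toint [2010] do in unconstrained optimization. Here the interpolant can be strongly convex, and the direction $s_{QP}$ can be prescribed as well. The variables are $x=(v,t)\in\mathbb R^m\times\mathbb R$.

**Lemma 4.1** Let $h(v,t)=A_0v$, with $A_0$ nonsingular. Suppose that, for $0\le k<N$, the vectors $e_k,e_{k+1}\in\mathbb R^m$ are linearly independent and
$$\|e_k\|>1,\qquad\|e_{k+1}-e_k\|<1,\qquad\|A_0e_{k+1}\|<\|A_0e_k\|.$$
Choose $\delta>0$ so that every $s_k=(e_{k+1}-e_k,\delta)$ has norm less than one. Put $x_k=(e_k,k\delta)$, and let $t_0,\dots,t_{N-1}$ be any real numbers.

Then there is a $C^\infty$, strongly convex function $f$ such that, at each $x_k$ with $k<N$:

1. $s_k=-B^{-1}\nabla_xl$ is the unique unconstrained minimizer of $q$;
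2. $s_{QP}=(-e_k,t_k)$;
3. the step $s_k$ has $ared/pred\ge3/4$.

Consequently, if $\Delta_0=\Delta_{MAX}=1$, and if $s_k\in S$ and $\|A_0e_{k+1}\|\le\theta$ at each such $x_k$, the algorithm started at $x_0$ accepts the far steps $s_0,\dots,s_{N-1}$.

**Proof** Let $z=(0,1)$ span the null space, and put $w=(-e_k,t_k)-s_k$. The vectors $s_k,z,w$ are independent, so there is a vector $\xi$ with
$$\xi^Ts_k=0,\qquad\xi^Tz=1,\qquad\xi^Tw=-z^Tw/\delta .$$
Let $P$ be the orthogonal projector onto $\{s_k,z\}^\perp$, and put
$$B_k=zz^T/\delta+\xi\xi^T+P.$$
A null vector of $B_k$ lies in $\operatorname{span}\{s_k,z\}$ and is orthogonal to $\xi$ and $z$, so it is zero. Thus $B_k$ is positive definite. Moreover, $B_ks_k=z$ and $z^TB_kw=0$. These two equations give properties 1 and 2 for the model $-z^Ts+\frac12s^TB_ks$.

Define
$$Q_k(x)=-t+M\big(2e_k^Tv-\|e_k\|^2\big)+\tfrac12(x-x_k)^TB_k(x-x_k).$$
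The $e_k$ are distinct, and
$$Q_j(x_j)-Q_k(x_j)=M\|e_j-e_k\|^2-\tfrac12(x_j-x_k)^TB_k(x_j-x_k).$$
Take $M$ so large that this exceeds $2$ whenever $j\ne k$. We use the standard regularized maximum
$$F(x)=\mathbb E\,\max_{k<N}\big(Q_k(x)+Z_k\big),$$
where the $Z_k$ are independent and have a smooth, even density supported in $[-\frac12,\frac12]$. The function $F$ is a mollified maximum composed with polynomials, so it is smooth. It is strongly convex because the $Q_k$ are, and it equals $Q_k$ near $x_k$.

Take $f=\varepsilon F$ with $\varepsilon>0$. At $x_k$ we have $\nabla_xl=-\varepsilon z$ and $B=\varepsilon B_k$, so properties 1 and 2 hold. By (2.1), $pred$ is bounded away from zero independently of $\varepsilon$, while $ared-pred$ is proportional to $\varepsilon$. Property 3 follows for small $\varepsilon$.

Finally, $\|s_{QP}\|\ge\|s_{LF}\|>1$, so each step is far. The unconstrained minimizer $s_k$ solves the subproblem whenever it is feasible for it. □

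**Remark 4.1** The cap on the radius can be dropped if convexity is not required. Add to $f$ smooth bump functions that are constant near each $x_k$. This changes the values $f(x_k)$ freely, without changing the steps or $pred$. Choose those values successively so that $ared/pred=1/2$. The radius then stays at $\Delta_0=1$ for every $\Delta_{MAX}\ge1$.

# Chapter 5. Lower Bounds

In each example $A_0$ is diagonal and $G=A_0^2$. Multiplying $h$ by a positive constant changes neither $\kappa$ nor the subproblem solutions. We may therefore assume that $\|h\|$ is too large for the stopping test to intervene.

## 5.1 Subspaces that Contain Williamson's Plane

Case 1 of Lemma 3.1 is nearly tight when the angle between $e$ and $Ge$ has cosine
$$\mu=\sqrt{\frac{1-\zeta}2}=\sqrt{\frac{\beta}{1+\beta}} .$$
We must maintain this angle for many iterations. To do so, we distribute the squared components of $e$ over the eigenvalues $g$ of $G$ with density close to a multiple of $g^{\beta-1}\exp(-2Tg)$. This gives the required angle for every $T$, and a short gradient step only increases $T$.

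Later steps would amplify the components with large eigenvalues. We remove those components exactly, by the classical device of making step lengths reciprocal to eigenvalues.

**Lemma 5.1** Let $0<\tau_0<\dots<\tau_k$ and $T=1+\sum_{i<k}\tau_i$. Let $G=\operatorname{diag}(g_1,\dots,g_m)$, where $g_1>\dots>g_m>g_{m+1}=0$ and $g_1\ge1/\tau_k$. Assume, for some $\varepsilon\le1$, that

1. $\tau_k/T\le\varepsilon$ and $g_mT\le\varepsilon$;
2. every $g_i>1/\tau_k$ is one of $1/\tau_0,\dots,1/\tau_{k-1}$;
3. $g_i\le(1+\varepsilon)g_{i+1}$ whenever $i<m$ and $g_{i+1}<1/\tau_k$.

Define $w_0$ and $w_k$ by
$$(w_0)_i=\Big(\int_{g_{i+1}}^{g_i}g^{\beta-1}\exp(-2g)\,dg\Big)^{1/2},\qquad w_k=\prod_{i<k}(I-\tau_iG)\,w_0 .$$
Then, for $j=0,1,2,3$,
$$w_k^TG^jw_k=\Gamma(\beta+j)(2T)^{-\beta-j}\big(1+O(\varepsilon)\big).\tag{5.1}$$

**Proof** Put $P(g)=\prod_{i<k}(1-\tau_ig)$, and let $\hat g$ be the smallest eigenvalue that is at least $g$. Let $g'$ be the largest eigenvalue not exceeding $1/\tau_k$. It exists by assumption 1, and $g'\ge1/(2\tau_k)$ by assumption 3. All larger eigenvalues are roots of $P$, so
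$$w_k^TG^jw_k=\int_0^{g'}g^{\beta-1}\,\hat g^{\,j}\exp(-2g)P(\hat g)^2\,dg .$$

Put $\xi=gT$ and $\hat\xi=\hat gT$. On the range of integration, $0\le\hat\xi-\xi\le\varepsilon(1+\xi)$ and $0\le\tau_i\hat g\le1$. For $0\le t\le1$ we have
$$(1-t^2)\exp(-t)\le1-t\le\exp(-t).$$
Since $\sum_{i<k}\tau_i^2\le\varepsilon T^2$, it follows that
$$\exp(-2\xi)\big(1-2(\hat\xi-\xi)-2\varepsilon\hat\xi^2\big)\le\exp(-2g)P(\hat g)^2\le\exp(-2\xi).$$
Therefore
$$T^{\beta+j}w_k^TG^jw_k=\int_0^{g'T}\xi^{\beta-1}\exp(-2\xi)\Big(\xi^j+O(\varepsilon)(1+\xi)^{j+2}\Big)d\xi .$$
As $g'T\ge1/(2\varepsilon)$, extending the integral to infinity changes it by $O(\varepsilon)$. □

The next theorem gives a single problem for all admissible levels and subspaces.

**Theorem 5.1** *The Exponent $\beta$ Cannot Be Improved.*

There is a constant $D=D(\zeta)$ with the following property. For every sufficiently large $\kappa$, there are an instance of Problem LEP with condition number $\kappa$ and a $C^\infty$, strongly convex objective, and a starting point with $R_0\le D$, on which the algorithm with $\Delta_0=\Delta_{MAX}=1$ accepts at least $c\kappa^\beta$ far steps. This holds for every choice of levels $\theta\ge\theta_{PY}$ and subspaces $S\supseteq\operatorname{span}\{s_{QP},s_{DL}\}$.

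For every $N\ge2$ there is also such a problem, with no prescribed condition number, that has at most $C\log N$ constraints and requires at least $N$ far steps.

**Proof** Until $D$ is fixed at the end of part 2, the implied constants are independent of $D$. We will use the identities
$$\mu^2/\beta=1-\mu^2,\qquad\mu(1/\beta-1)=\zeta/\mu .$$

*1. The sequence.* Take $L\ge2D^2$. Starting from $R_0=D$ and $T_0=1$, define
$$\eta_k=R_k^{-1/2}+R_k/L,\qquad R_{k+1}=R_k+\mu(1-\eta_k),$$
$$\lambda_k=\frac{2\mu}{\beta R_k},\qquad\tau_k=\lambda_kT_k,\qquad T_{k+1}=T_k+\tau_k .$$
Stop at the first $N$ with $R_N\ge L/D$. For $k<N$ we have $\eta_k\le2D^{-1/2}$, which is small for large $D$. Hence $L/(2D)\le N=O(L)$.

The sum of $\eta_k/R_k$ over $k<N$ is $O(1)$, and
$$\log\frac{T_{k+1}}{T_k}=\frac2\beta\log\frac{R_{k+1}}{R_k}+O(\eta_k/R_k).$$
Thus $T_k\asymp(R_k/D)^{2/\beta}$. The definitions also give $1<\tau_{k+1}/\tau_k\le1+\lambda_k$.

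Let the eigenvalues of $G$ begin with $1/\tau_0,\dots,1/\tau_N$. Continue them down to $g_m=(D/L)^{2/\beta}$, with consecutive ratios at most $1+\lambda_N$. This is possible because $g_m<1/\tau_N$ for large $D$. Then
$$\kappa^2=\frac{\beta D}{2\mu}\Big(\frac LD\Big)^{2/\beta}.\tag{5.2}$$
For $k<N$, Lemma 5.1 applies with
$$\varepsilon=\lambda_k+g_mT_k=O\big(R_k^{-1}+(R_k/L)^{2/\beta}\big)=O(\eta_k^2).$$
Set $e_k=R_kw_k/\|w_k\|$ for $0\le k\le N$.

*2. The two constraints.* Fix $k<N$, and drop that subscript from $R,T,\tau,\eta$. By (5.1), the normalized moments satisfy
$$M_j=\frac{w_k^TG^jw_k}{\|w_k\|^2}=\frac{\beta(\beta+1)\cdots(\beta+j-1)}{(2T)^j}\big(1+O(\eta^2)\big).$$
Also $\tau/(2T)=\mu/(\beta R)$ and $1/R\le\eta^2$. The angle $\vartheta$ between $e_k$ and $e_{k+1}$ is therefore acute, with
$$\tan\vartheta=\frac{\tau\sqrt{M_2-M_1^2}}{1-\tau M_1}=\frac{\mu}{R\sqrt\beta}\big(1+O(\eta^2)\big).$$
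In particular the two vectors are independent, and
$$
\begin{aligned}
\|e_{k+1}-e_k\|^2&=(R_{k+1}-R)^2+4RR_{k+1}\sin^2(\vartheta/2)\\
&=1-2\mu^2\eta+O(\eta^2).
\end{aligned}\tag{5.3}
$$

The residuals satisfy
$$\frac{r_{k+1}^2}{r_k^2}=\frac{R_{k+1}^2}{R^2}\cdot\frac{1-2\tau M_2/M_1+\tau^2M_3/M_1}{1-2\tau M_1+\tau^2M_2}.$$
Expanding gives
$$\frac{r_{k+1}}{r_k}=1+\frac{\mu(1-\eta)-\mu/\beta+O(\eta^2)}{R}=1-\frac{\zeta/\mu+\mu\eta+O(\eta^2)}R.\tag{5.4}$$
On the other hand, convexity of the residual norm gives
$$\frac{\theta_{PY}}{r_k}\ge1-\frac{\zeta\|Ge_k\|}{r_k^2}=1-\frac{\zeta\sqrt{M_2}}{RM_1}=1-\frac{\zeta/\mu+O(\eta^2)}R.\tag{5.5}$$
Fix $D$ so large that the terms linear in $\eta$ dominate the errors in (5.3)–(5.5). Then $\|e_{k+1}-e_k\|<1$ and $r_{k+1}<\theta_{PY}$. We also require $\mu D>1$.

*3. The subspace.* The difference $d=e_{k+1}-e_k$ lies in $\operatorname{span}\{e_k,Ge_k\}$. Write $s_{DL}=(\hat s,0)$. By the dogleg formulas, $e_k$ and $\hat s$ span the same plane, so $d=be_k+b'\hat s$ for some $b,b'$.

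We have $d^TGe_k<0$ because the residual decreases. We also have $d^Te_k>0$, because $R_{k+1}^2-R^2\ge\mu R>1>\|d\|^2$. The vector $\hat s$ has negative inner products with both $e_k$ and $Ge_k$. Hence $b\ne0$.

Apply Lemma 4.1 with $t_k=-\delta/b$. Then $s_k=-bs_{QP}+b's_{DL}\in S$, and all $N$ steps are taken. By (5.2), every sufficiently large $\kappa$ is attained, with $N\ge c\kappa^\beta$.

*4. Few constraints.* Given $N$, repeat the recursion with a small constant $\eta_k=\eta$ and $R_0=\eta^{-2}$. Then $\log T_N\le\sum_{k<N}\lambda_k=O(\log N)$. Form the list of eigenvalues as before, but end it at $\eta^2/T_N$.

Now thin this list. Keep its first and last entries. Keep an intermediate entry only if it is smaller than the last one kept by a factor of at least $1+\eta^2$. Consecutive ratios are then $1+O(\eta^2)$, so Lemma 5.1 applies with $\varepsilon=O(\eta^2)$. Parts 2 and 3 hold unchanged once $\eta=\eta(\zeta)$ is small enough, and only $O(\log N)$ eigenvalues remain. In the statement, take $D$ to be the larger of the two initial distances. □

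## 5.2 The Dogleg Level without the Restriction

Outside the plane, a step can exploit a weakness of the dogleg. A small component along the largest singular value makes the Cauchy step almost useless. The dogleg then demands a relative decrease of only about $\zeta/R$. A very short move in other coordinates achieves this, and almost the whole radius is left for moving outward.

**Theorem 5.2** *A Third Direction Raises the Exponent.*

There is a constant $D=D(\zeta)$ with the following property. For every sufficiently large $\kappa$, there are an instance of Problem LEP with condition number $\kappa$ and a $C^\infty$, strongly convex objective, and a starting point with $R_0\le D$, on which the algorithm with $\Delta_0=\Delta_{MAX}=1$ accepts at least $c\kappa^{1/(1+\zeta)}$ far steps. This holds whenever $\theta\ge\theta_{DL}$ and $S$ contains $-B^{-1}\nabla_xl$. In particular, it holds for $S=\mathbb R^n$ and for $S=\operatorname{span}\{s_{QP},s_{DL},B^{-1}\nabla_xl\}$.

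**Proof** Take an orthonormal basis $b_*,b_0,\dots,b_J$, with $J=\lfloor\log_2\kappa\rfloor$, and set
$$A_0b_*=b_*,\qquad A_0b_j=\kappa2^{-j}b_j .$$
We index the iterates from a large integer $K$. The implied constants are independent of $K$ until it is fixed. Define
$$d_K=K,\qquad d_{k+1}=d_k+1-k^{-\zeta},$$
$$r_K=\kappa K^{-\zeta},\qquad r_{k+1}=r_k\big(1-\zeta/d_k-k^{-3/2}\big).$$
Then $d_k=k-O(k^{1-\zeta})$, and summing logarithms gives $r_k\asymp\kappa k^{-\zeta}$. Use the indices for which $r_k\ge2d_k$. For large $\kappa$, the last of them has order $\kappa^{1/(1+\zeta)}$, and is thus smaller than $2^J$.

For $2^j\le k\le2^{j+1}$, put
$$v_k=b_j\cos\phi+b_{j+1}\sin\phi,\qquad\phi=\tfrac\pi2(\log_2k-j).$$
Define $e_k$ by
$$A_0e_k=d_kb_*+\psi_k(v_k+b_0/k),\qquad\psi_k=\Big(\frac{r_k^2-d_k^2}{1+k^{-2}}\Big)^{1/2}.$$
Then $\|A_0e_k\|=r_k$, $\psi_k\asymp r_k$, and $\psi_{k+1}/\psi_k=1+O(1/k)$.

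*The length of the step.* We have
$$\|A_0^{-1}v_k\|=O(k/\kappa),\qquad\|A_0^{-1}(v_{k+1}-v_k)\|=O(1/\kappa).$$
So the part of $e_k$ orthogonal to $b_*$ has norm $O(k^{1-\zeta})$, and it changes by $O(k^{-\zeta})$ in one step. For large $K$, it follows that $\|e_K\|\le2K$ and
$$\|e_{k+1}-e_k\|^2\le(1-k^{-\zeta})^2+O(k^{-2\zeta})<1 .$$
Consecutive vectors are independent, because their $b_*$ components increase while their residuals decrease.

*The level.* The gradient is
$$Ge_k=d_kb_*+\psi_k(A_0v_k+\kappa b_0/k).$$
Its norm has order $\psi_k\kappa/k$, and so does its $b_0$ component. In the notation of Section 3.1, this gives $u^TGu\ge c\kappa^2$. Therefore
$$p=O(k^{-1-\zeta}),\qquad \frac pa=\frac{p\|Ge_k\|}{r_k^2}=O(k^{-2}).$$
Thus (3.2) applies. Since $\|e_k\|\ge d_k$,
$$\alpha\le\frac{\zeta+p}{d_k-p}=\frac{\zeta}{d_k}+O(k^{-2}).$$
For sufficiently large $K$ we conclude that
$$\theta_{DL}\ge r_k\big(1-\zeta/d_k-O(k^{-2})\big)>r_{k+1}.$$
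Fix such a $K$, put $D=2K$, renumber the iterates from zero, and apply Lemma 4.1. □

## 5.3 A Quadratic Program

The objective functions from Lemma 4.1 may be badly conditioned, and Theorem 5.1 uses exact cancellation. Neither is needed to attain the exponent $\beta$ when the radius is small. Consider

**Problem LSQ:**
$$\text{minimize }\tfrac12\|v\|^2+\tfrac12(t-v_m)^2\quad\text{subject to }A_0v=0 .$$

The Hessian of this objective has condition number less than $7$.

**Theorem 5.3** *The Exponent $\beta$ on a Quadratic Program.*

For every sufficiently large $\kappa$, there are a diagonal $A_0$ with condition number $\kappa$ and a starting point with the following property. For all sufficiently small $\Delta_0=\Delta_{MAX}=\Delta$, the algorithm with subproblem 2DCTR, applied to Problem LSQ, reaches a distance of at least $c\kappa^\beta R_0$ from the feasible set. It accepts at least $c\kappa^\beta R_0/\Delta$ far steps.

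**Proof** The model is exact, so every step is accepted and the radius stays at $\Delta$. We have $s_{QP}=-x$ and $\nabla_xl=(0,t-v_m)$. Extend $G$ by zero on the coordinate $t$, and put $u=Gx/\|Gx\|$.

*1. The limiting equation.* Work in the open set $U=\{0<t<v_m\}$, where $x$ and $u$ are independent. Let $w$ be the unit vector along $x-(x^Tu)u$. Its last component is positive, so $\nabla_xl^Tw<0$, whereas $\nabla_xl^Tu=0$.

In this part only, error constants may depend on the problem and on a compact subset of $U$. On such a set, $s_{DL}=-\zeta\Delta u$ for small $\Delta$. Write $s=\Delta(-\xi u+\chi w)$. After scaling, 2DCTR maximizes $\chi+O(\Delta)$ subject to
$$\xi^2+\chi^2\le1,\qquad\xi\ge\zeta+O(\Delta).$$
Every solution has $(\xi,\chi)=(\zeta,\sqrt{1-\zeta^2})+O(\Delta)$. Thus
$$x_+=x+\Delta V(x)+O(\Delta^2),\qquad V=-\zeta u+\sqrt{1-\zeta^2}\,w .$$
The field $V$ is smooth on $U$. By the convergence of Euler's method, the iterates follow any compact solution arc of $\dot x=V(x)$ in $U$ as $\Delta\to0$.

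*2. The solution arc.* Let $\varphi\in(0,\pi/2)$ be the angle between $x$ and $u$, and put $\sigma=\arccos\zeta$. The vector $V$ is a multiple of $x$ minus a positive multiple of $Gx$. Hence a solution has the direction of $\exp(-TG)x^\circ$, for a fixed $x^\circ$ and increasing $T$.

The radial component of $V$ is $-\cos(\varphi+\sigma)$, and its transverse component has length $\sin(\varphi+\sigma)$. With $M_j=x^TG^jx/\|x\|^2$, the unit vector $x/\|x\|$ moves at speed $\sqrt{M_2-M_1^2}$ with respect to $T$. Consequently,
$$\frac{d\log\|x\|}{dT}=-\cot(\varphi+\sigma)\sqrt{M_2-M_1^2},\qquad\cos\varphi=\frac{M_1}{\sqrt{M_2}}.\tag{5.6}$$

*3. The data.* Choose eigenvalues $1=g_1>\dots>g_m=\kappa^{-2}$ with gaps at most $\kappa^{-2}$. With $g_{m+1}=0$, set
$$v_i^\circ=\Big(\int_{g_{i+1}}^{g_i}g^{\beta-1}\,dg\Big)^{1/2},\qquad t^\circ=\frac{v_m^\circ}{3\kappa}.$$
For $1\le T\le\kappa^2$, the vector $\exp(-TG)x^\circ$ lies in $U$. Put $\varepsilon=1/T+T/\kappa^2$. Substituting $\xi=gT$ as in Lemma 5.1 gives, for $j=0,1,2$,
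$$T^{\beta+j}(x^\circ)^TG^j\exp(-2TG)\,x^\circ=\int_0^T\xi^{\beta-1}\hat\xi^{\,j}\exp(-2\hat\xi)\,d\xi+O(\kappa^{-2}).$$
Here $0\le\hat\xi-\xi\le T/\kappa^2$, and the last term accounts for $t^\circ$. The right side equals $\Gamma(\beta+j)2^{-\beta-j}+O(\varepsilon)$.

For small $\varepsilon$ we obtain
$$\cos\varphi=\mu+O(\varepsilon),\qquad\sqrt{M_2-M_1^2}=\frac{\sqrt\beta+O(\varepsilon)}{2T}.$$
Since $\mu=\sin(\sigma/2)$, we have $\varphi=(\pi-\sigma)/2+O(\varepsilon)$. Since $\tan(\sigma/2)=\sqrt\beta$, equation (5.6) becomes
$$\frac{d\log\|x\|}{d\log T}=\frac\beta2+O\Big(\frac1T+\frac T{\kappa^2}\Big).$$

Start at $\exp(-C_1G)x^\circ$, for a large constant $C_1$, and integrate up to $T=\kappa^2/C_1$. The error has a bounded integral, so $\|x\|$ grows by a factor of at least $c\kappa^\beta$. On $U$, the distance to the feasible set lies between $\|x\|/\sqrt2$ and $\|x\|$. For small $\Delta$ all steps along this arc are far, and each has length at most $\Delta$. Both claims follow. □

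Theorem 3.1(i) shows that this count has the largest possible order. On the same problem, composite steps need only $O((R_0/\Delta)\log\kappa)$ far iterations, by Theorem 3.1(iii).

# Chapter 6. Concluding Remarks

Williamson introduced the two-dimensional restriction to make the subproblem solvable. For linear constraints and a constant radius, it also protects the outer iteration. With the restriction, the inexpensive dogleg level has the same worst-case order as the Powell–Yuan level in the full space. That order is the best possible among the levels $\theta\ge\theta_{PY}$ and the subspaces containing the plane. Without the restriction, the exponent for the dogleg rises from $(1-\zeta)/(1+\zeta)$ to $1/(1+\zeta)$.

These are worst-case results about the infeasible phase. The exponent $1/9$ is small, and we make no claim about typical performance. The lower bounds carry over to any class of nonlinear programs that contains these linearly constrained examples. The upper bounds use the linearity of $h$, so they leave open how much flexible steps gain or lose near a curved feasible set.
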